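# Sphere Packing and the Largest Bias of Nearest Neighbor Entropy Estimation for Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor (Kozachenko-Leonenko) entropy estimator is often applied to time series whose mixing properties cannot be checked. Dependence can lower the estimate without limit. We ask how far it can raise it. We show that the largest bias over all stationary ergodic processes with a given marginal density converges to a finite constant that does not depend on the density. The same constant is the sharp almost sure bound. It equals $\log(2^d\delta)+\log k-\Psi(k)$ to within one nat, where $\delta$ is the translative packing density of the unit ball. The formula is exact for the maximum norm and for every norm in the plane. To prove the planar case, we extend Fejes Tóth's theorem on Minkowski arrangements of circles to all normed planes. When the constant is large, processes with finite memory already produce almost all of it.

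**Index Terms.** Entropy estimation, nearest neighbors, stationary processes, sphere packing, Minkowski arrangements.

## I. Introduction

The differential entropy of a density $f$ on $\mathbb R^d$ is
$$H(f)=-\int f(x)\log f(x)\,dx .$$
Suppose that each of $X_0,\dots,X_N$ has density $f$. Fix a norm $\|\cdot\|$ whose unit ball has volume $\nu$, and let $\rho_i$ be the distance from $X_i$ to its $k$th nearest neighbor among the other $N$ observations. The Kozachenko-Leonenko estimator [1] is
$$\hat H_{N+1}=\frac1{N+1}\sum_{i=0}^N\log\big(N\nu\rho_i^d\big)-\Psi(k), \tag{1}$$
where $\Psi$ is the digamma function and $\log 0=-\infty$.

For independent and identically distributed (*iid*) data, the bias and variance of (1) are studied in [2], [3]. For $k=1$ and finite entropy, Devroye and Györfi [4] show that a logarithmic moment is necessary and sufficient for $L^1$ consistency. Young and Dunson [5] bound the bias for stationary processes under a $\psi$-type mixing condition. Gao, Hou and Lin [6] study the nearest neighbor radius at a fixed query point under strong mixing.

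These results give conditions under which dependence does no harm. Our question is what (1) still guarantees when no such condition holds. It has no lower bound, since a process that nearly repeats each value $k$ times makes (1) as negative as we please. *How far can dependence make (1) overestimate the entropy?* The answer is the amount that must be subtracted from (1) to obtain an asymptotic lower bound on $H(f)$ valid for every ergodic time series.

We have not found this question in the literature. The closest statistical work we know uses (1) as a criterion for space-filling designs [7]. The closest geometric work concerns Minkowski arrangements, which are families of balls none of which contains the center of another. Fejes Tóth [8], [9] proved that the densest such arrangement of circles consists of equal circles on the hexagonal lattice. For a general normed plane he gave the density bound $4$, which is sharp when the unit ball tiles. See [10] for later work. We obtain the sharp bound for every normed plane.

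Section II gives the notation and assumptions. Section III states the theorems and derives them from six lemmas. Section IV gives two explicit examples. The lemmas are proved in the Appendix.

## II. Theory

### A. Definitions and Notation

We write $B(x,r)$ for the open ball, $|A|$ for Lebesgue measure, and $t_+=\max\{t,0\}$. Let $\delta$ be the largest density of a packing of $\mathbb R^d$ by translates of the unit ball, and set
$$L=\log(2^d\delta).$$
Equivalently, if $M(R)$ is the largest number of points with mutual distances at least $1$ in a cube of side $R$, then
$$\nu M(R)/R^d\to e^L\qquad (R\to\infty). \tag{2}$$
The unit balls about such a maximal set cover the cube, so $L\ge0$.

A finite family of balls $B(x_i,r_i)$ with $r_i>0$ is a *Minkowski arrangement* if $\|x_i-x_j\|\ge\max\{r_i,r_j\}$ for all $i\ne j$. Define
$$\kappa=\sup\ \frac1n\sum_{i=1}^n\log\big(n\nu r_i^d\big),\qquad b_k=\kappa+\log k-\Psi(k), \tag{3}$$
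where the supremum is over all $n\ge1$ and all Minkowski arrangements of $n$ balls contained in $[0,1]^d$.

Processes are indexed by $\mathbb Z$. A *coding* of a stationary process $Z$ is a process $X_i=F\big((Z_{i+j},\xi_{i+j})_{j\in\mathbb Z}\big)$, where $F$ is measurable and $\xi$ is an *iid* noise sequence independent of $Z$. If $Z$ is ergodic, then so is $(Z,\xi)$, and hence so is every coding of $Z$.

### B. Assumptions

Both assumptions concern only the marginal density.

- **A1** (Entropy) $\int f|\log f|<\infty$.
- **A2** (Moment) $\int f(x)\log(1+\|x\|)\,dx<\infty$.

These are the conditions used for *iid* data in [4]. Under (A2), $E[\hat H_{N+1}]$ is well defined in $[-\infty,\infty)$ for every joint law of the sample.

*1) A heuristic comparison with the independent case.* An *iid* sample looks locally like a Poisson process. The variable $N\nu\rho_i^df(X_i)$ is then approximately Gamma with shape $k$, and its expected logarithm is $\Psi(k)$.

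Suppose instead that the sample lies locally on a densest packing, with $k$ observations near each site. The sites have intensity $Nf/k$, and the balls of radius $\rho_i/2$ about them fill a fraction $\delta$ of space. Then $N\nu\rho_i^df(X_i)\approx ke^L$, so the bias is about $L+\log k-\Psi(k)$. We must decide whether a stationary process with marginal exactly $f$ can behave in this way, and whether unequal distances can increase the bias further.

## III. Main Results: The Largest Bias of (1) Under Arbitrary Dependence

Throughout, $k$ and the norm are fixed and $f$ satisfies (A1) and (A2).

**Theorem 1.** *With the supremum taken over all stationary ergodic processes with marginal density $f$,*
$$\lim_{N\to\infty}\ \sup\ \big(E[\hat H_{N+1}]-H(f)\big)=b_k .$$
*The same holds if the supremum is over all joint laws of $X_0,\dots,X_N$ with marginals $f$.*

**Theorem 2.** *Every stationary ergodic process with marginal density $f$ satisfies*
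$$\limsup_{N\to\infty}\hat H_{N+1}\le H(f)+b_k\quad\text{almost surely.} \tag{4}$$
*For every such process $Z$ and every $\epsilon\in(0,1)$, there is a coding $X$ of $Z$ for which (4) is an equality. It has marginal density $f$, almost surely repeats no value, and satisfies $P(\|X_0-Z_0\|>\epsilon)<\epsilon$.*

**Theorem 3.** *For every norm, $L\le\kappa\le\min\{L+1,\,d\log2\}$. In every normed plane, every Minkowski arrangement satisfies*
$$\nu\sum_i r_i^2\le4\delta\,\Big|\bigcup_iB(x_i,r_i)\Big|. \tag{5}$$
*Consequently $\kappa=L$ for every norm when $d\le2$. The same is true for every norm of the form $\max\{\|(x^{(1)},x^{(2)})\|',|x^{(3)}|,\dots,|x^{(d)}|\}$, where $\|\cdot\|'$ is a norm on $\mathbb R^2$.*

The table gives the resulting values for $k=1$. Here $\gamma$ is Euler's constant, and the last three rows use the packing densities found in [11]–[13].

| Norm | Largest bias $b_1$ (nats) |
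|---|---|
| Maximum norm, any $d$ | $\gamma+d\log2$ |
| Euclidean, $d=2$ | $\gamma+\log(2\pi/\sqrt3)\approx1.866$ |
| Euclidean, $d=3$ | between $2.35$ and $2.66$ |
| Euclidean, $d=8$ | between $4.75$ and $5.76$ |
| Euclidean, $d=24$ | between $10.96$ and $11.97$ |

A larger fixed $k$ gives little protection, since $b_k\to\kappa$ as $k\to\infty$. The choice of norm matters much more. The maximum norm is the worst of all norms. For the Euclidean norm, the packing bounds of [14], [15] give
$$2\log d-O(1)\le b_k\le(0.401+o(1))\,d\log2 .$$
Any improved packing bound, such as [16], transfers directly. Conversely, determining $b_k$ to within $O(1)$ would determine the sphere packing density to within a constant factor. We do not decide here whether $\kappa=L$ for the Euclidean norm when $d\ge3$.

### A. A deterministic upper bound

The first step reduces general $k$ to $k=1$. It is a coloring argument known from the study of sphere-of-influence graphs [17].

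**Lemma 1.** *If all $\rho_i>0$, the balls $B(X_i,\rho_i)$ can be divided into at most $k$ Minkowski arrangements.*

Let $w$ be the probability density proportional to $(1+\|x\|)^{-d-1}$. A *test density* is a continuous probability density $q$ such that $q/w$ lies between two positive constants.

**Lemma 2.** *For each test density $q$ there are numbers $e_N\to0$ such that, for all points $X_0,\dots,X_N\in\mathbb R^d$,*
$$\hat H_{N+1}\le b_k-\frac1{N+1}\sum_{i=0}^N\log q(X_i)+e_N+\frac{kd}{N+1}\max_{0\le i\le N}\log(1+\|X_i\|). \tag{6}$$
*Moreover, the infimum of $-\int f\log q$ over test densities is $H(f)$.*

The proof reduces the problem to small cubes, as in local density approximations for repulsive particles [18].

### B. Processes that attain the bound

**Lemma 3.** *Let $Z$ be stationary and ergodic with marginal density $f$. There are codings $X^N$ of $Z$, each with marginal density $f$, such that $X^N_0,\dots,X^N_N$ are almost surely distinct, $X_0^N\to Z_0$ in probability, and*
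$$\liminf_{N\to\infty}E\big[\hat H_{N+1}(X^N)\big]\ge H(f)+b_k .$$

The construction sends successive visits of $Z$ to a small cube to successive sites of a nearly optimal arrangement. A small fraction of the values is then redrawn to restore the exact marginal.

### C. Bounds on $\kappa$

**Lemma 4.** *For every norm, $L\le\kappa\le\min\{L+1,\,d\log2\}$.*

Now let $d=2$. For $n\ge3$, let $a(n)$ be the least area of a convex polygon with at most $n$ sides containing the unit ball. We use three classical facts:

- The sequence $a(n)$ is convex [19].
- The value $a(6)$ is attained by a centrally symmetric hexagon, possibly degenerate [19]. Such a hexagon tiles the plane by translations, so $\nu/a(6)\le\delta$.
- $a(4)\le\sqrt2\,\nu$ [20].

Put $c=a(6)-a(7)\ge0$. Convexity gives $3c\le a(4)-a(7)\le(1-2^{-1/2})\,a(4)$. Therefore
$$8c\le a(4),\qquad a(n)+cn\ge a(6)+6c\quad(n\ge3), \tag{7}$$
where the second inequality also follows from convexity.

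For equal discs, Fejes Tóth's method [21] encloses the discs in polygons having at most six sides on average. For unequal discs this is not enough, because large discs may gain sides at the expense of small ones. We therefore also record how far each side is from the center.

The *height* from $x$ of a half-plane $\{y:\varphi(y-x)\le t\}$, where $\varphi$ is linear with dual norm $1$, is $t$.

**Lemma 5.** *Let $B(x_i,r_i)$, $1\le i\le n$, be a Minkowski arrangement in a normed plane. Let $0<\tau<1$ and $s_i=\tau r_i/2$. There are a simple planar graph on $\{1,\dots,n\}$ and disjoint convex polygons $P_i\subset B(x_i,r_i)$ such that each $P_i$ is the intersection of*

- *finitely many half-planes of height at least $2s_i$ from $x_i$, and*
- *for each neighbor $j$ of $i$, at most one half-plane, of height at least $2s_i-\min\{s_i,s_j\}$ from $x_i$.*

**Lemma 6.** *If a bounded polygon $P$ is the intersection of finitely many half-planes with heights $h_e\ge1$ from the origin, then*
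$$|P|+c\sum_e(2-h_e)_+^2\ge a(6)+6c. \tag{8}$$

Together, these lemmas charge each side according to the *smaller* of the two discs it separates. Planarity controls the total of such charges.

### D. Proofs of the theorems

**Proof of Theorem 1.** Let $W_i=\log(1+\|X_i\|)$. For every joint law with marginals $f$ and every $T>0$,
$$E\max_{i\le N}W_i\le T+(N+1)E(W_0-T)_+ .$$
By (A2), the last term of (6) thus has expectation $o(1)$, uniformly over joint laws. Take expectations in (6), let $N\to\infty$, and then optimize over $q$. This gives the upper bound. Lemma 3 with $Z$ *iid* gives the lower bound. ∎

**Proof of Theorem 2.** By (A2) and the Borel-Cantelli lemma, $\max_{i\le N}W_i=o(N)$ almost surely. Apply the ergodic theorem in (6) along a minimizing sequence of test densities to obtain (4).

Next consider the codings of Lemma 3. The variables $\log q(X_0^N)$ have a fixed integrable law and converge in probability to $\log q(Z_0)$, so they converge in $L^1$. By joint stationarity and the $L^1$ ergodic theorem for $Z$, the right side of (6) evaluated on $X^N$ converges in $L^1$ to $b_k-\int f\log q$. Optimizing over $q$ gives $E\big(\hat H_{N+1}(X^N)-H(f)-b_k\big)_+\to0$. Combined with Lemma 3, this yields
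$$\hat H_{N+1}(X^N)\to H(f)+b_k\quad\text{in }L^1. \tag{9}$$

We finish with a nested ball argument of a kind standard in ergodic theory [22]. Take countably many independent noise sequences. The codings of $Z$ that use them and have marginal density $f$ form a complete metric space under $E\min\{1,\|X_0-X_0'\|\}$. Let $\mathcal U_m$ be the set of such codings for which, for some $N\ge m$,
$$P\big(X_0,\dots,X_N\text{ are distinct and }\hat H_{N+1}>H(f)+b_k-1/m\big)>1-1/m. \tag{10}$$
The event in (10) is defined by an open subset of $(\mathbb R^d)^{N+1}$, so $\mathcal U_m$ is open.

Apply (9) with $Z$ replaced by a coding that uses only finitely many noise sequences. It shows that this coding is a limit of members of $\mathcal U_m$ that use one more sequence. We may therefore choose nested closed balls, centered at such codings and with radii tending to zero, so that the $m$th lies in $\mathcal U_m$. We take the first inside the open ball of radius $\epsilon^2$ about $Z$.

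The common point $X$ of these balls satisfies (10) for every $m$. Almost surely, infinitely many of the corresponding events occur. Hence $X$ repeats no value and gives equality in (4). Markov's inequality gives $P(\|X_0-Z_0\|>\epsilon)<\epsilon$. ∎

**Proof of Theorem 3.** The first assertion is Lemma 4. It settles $d=1$, where $L=\log2$.

Let $d=2$ and take the polygons of Lemma 5. Lemma 6, applied to $(P_i-x_i)/s_i$, gives
$$|P_i|+c\sum_{j\sim i}\min\{s_i,s_j\}^2\ge(a(6)+6c)\,s_i^2. \tag{11}$$
Any $m$ vertices of a simple planar graph span at most $3m$ edges. As in [23], it follows that
$$\sum_{\text{edges }ij}\min\{s_i,s_j\}^2=\int_0^\infty\#\{\text{edges }ij:\ s_i^2>u,\ s_j^2>u\}\,du\le3\sum_is_i^2 .$$
Summing (11) over $i$ therefore gives $\sum_i|P_i|\ge a(6)\sum_is_i^2$. Letting $\tau\to1$ and using $\nu/a(6)\le\delta$ proves (5).

Finally, consider a norm of the stated product form with $d\ge2$. Let $\nu'$ and $\delta'$ belong to its planar factor, so that $\nu=2^{d-2}\nu'$ and $\delta\ge\delta'$. Take a Minkowski arrangement in $[0,1]^d$ and write $x_i=(u_i,y_i)\in\mathbb R^2\times\mathbb R^{d-2}$. For each $y$, let
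$$I(y)=\{i:\|y-y_i\|_\infty<r_i/2\}.$$
Distinct $i,j\in I(y)$ have $\|y_i-y_j\|_\infty<\max\{r_i,r_j\}$, and hence $\|u_i-u_j\|'\ge\max\{r_i,r_j\}$. By (5), $\nu'\sum_{i\in I(y)}r_i^2\le4\delta'$. Integrating over $y\in[0,1]^{d-2}$ gives $\nu\sum_ir_i^d\le e^L$. Jensen's inequality then gives $\kappa\le L$. ∎

## IV. Examples: Stationary Uniform Distributions

The processes behind Theorem 2 use ever longer stretches of memory, and they are shown to approach the bound only along a subsequence. The next two examples show that a large bias requires neither feature.

### A. Finite memory

We show that there is an $m$, depending only on the norm, with the following property. For every large $N$, some stationary $m$-dependent process with uniform marginal on $[0,1)^d$ satisfies
$$E[\hat H_{N+1}]-H(f)\ge L-\log(1+L)-2-\Psi(k). \tag{12}$$
For fixed $k$ and large $L$, the right side is $(1-o(1))\,b_k$. Thus exact independence beyond a fixed lag does not give a uniformly small upward bias.

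By (2), there are points $y_0,\dots,y_{M-1}$ with mutual distances at least $1$ such that
$$\Big|\bigcup_jB(y_j,1)\Big|\le1.2\,M\nu e^{-L}.$$
Mark each time independently with probability $p$, and let $A_i\ge0$ be the time elapsed at $i$ since the last mark. Put $J_i=A_i\bmod M$ if $A_i<m$, and $J_i=0$ otherwise. Choose $p$ and then $m$ so that
$$P(J_0=0)\le p+1/M+(1-p)^m\le1.2/M .$$

Let $U_i$ be *iid* uniform on $[0,1)^d$ and independent of the marks. Define
$$X_i=U_{i-J_i}+s\,y_{J_i}\pmod{\mathbb Z^d},\qquad\text{where}\quad N\nu s^d=v_0:=\frac{e^L}{2(1+L)} .$$
This process is stationary and $m$-dependent. Its marginal is uniform, so $H(f)=0$.

Call the indices sharing a value of $i-J_i$ a block. For large $N$, the points of one block are at least $s$ apart. The expected number of blocks meeting $\{0,\dots,N\}$ is at most $1+1.2N/M$. Given the marks and the other blocks, $X_i$ is uniform. Union bounds over points and over blocks therefore give, for $v\le v_0$ and large $N$,
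$$P(N\nu\rho_i^d<v)\le\min\Big\{v,\ \Big(1+\frac{1.2N}M\Big)1.2\,M\nu e^{-L}s^d\Big\}\le\min\Big\{v,\frac1{1+L}\Big\}.$$
Hence
$$E\log(N\nu\rho_i^d)\ge\log v_0-\int_0^{v_0}\min\Big\{v,\frac1{1+L}\Big\}\frac{dv}v\ge\log v_0-1,$$
which proves (12).

### B. One process and every sample size

Use the maximum norm. Let $\omega$ be a uniformly distributed $2$-adic integer, and let $\omega_l(i)$ be the $l$th binary digit of $\omega+i$. With $\mathbf e_0,\dots,\mathbf e_{d-1}$ the coordinate vectors, set
$$X_i=\sum_{l\ge0}\omega_l(i)\,2^{-l/d}\,\mathbf e_{l\bmod d}.$$
This variant of the van der Corput sequence is stationary and ergodic. Its marginal is uniform on $\prod_{j=0}^{d-1}[0,2^{1-j/d}]$, so $H(f)=\frac{d+1}2\log2$.

Let $2^{M-1}\le N<2^M$. Let $T$ be the number of consecutive ones in $\omega$ starting at digit $M$, so that $E[T]=1$. The numbers $\omega,\dots,\omega+N$ agree beyond digit $M+T$. If two of them last differ at digit $l$, then the corresponding points differ in one coordinate by an odd multiple of $2^{-l/d}$. Thus $N\nu\rho_i^d\ge2^{d-1-T}$, and
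$$E[\hat H_{N+1}]-H(f)\ge\frac{d-5}2\log2-\Psi(k)\qquad\text{for every }N\ge k .$$
For large $d$, this single process has at least about half of the largest possible bias at every sample size.

## Appendix: Proofs of Lemmas

### A. Proofs for Section III-A

**Proof (Lemma 1).** Treat the indices in order of nondecreasing $\rho_i$. The ball $B(X_i,\rho_i)$ contains $X_j$ for at most $k-1$ indices $j\ne i$. Give $i$ one of $k$ colors that none of these indices has yet received. If $j$ precedes $i$ and has the same color, then $\|X_i-X_j\|\ge\rho_i\ge\rho_j$. ∎

**Proof (Lemma 2).** We may assume that all $\rho_i>0$. Put
$$\lambda=N/k,\qquad t_i=\lambda\nu\rho_i^d\,q(X_i),\qquad g(t)=1+\log t-\kappa .$$
Lemma 4 gives $0\le\kappa<\infty$, so $g(t)\le t$. Also,
$$\frac1{N+1}\sum_ig(t_i)=1+\hat H_{N+1}-b_k+\frac1{N+1}\sum_i\log q(X_i).$$
It therefore suffices to show, uniformly over configurations, that each color class $I$ from Lemma 1 satisfies
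$$\sum_{i\in I}g(t_i)\le(1+o(1))\lambda+d\max_j\log(1+\|X_j\|). \tag{13}$$

Remove from $I$ one point of least norm. Its radius is at most $2\max_j\|X_j\|$, so its term is at most $\log\lambda+O(1)+d\max_j\log(1+\|X_j\|)$.

Every remaining radius is at most the distance to the removed point, so $\rho_i\le2\|X_i\|$. The balls $S_i=B(X_i,\rho_i/4)$ are disjoint, and $\frac12\|X_i\|\le\|y\|\le\frac32\|X_i\|$ for $y\in S_i$. Hence, with $C$ depending only on $q$ and the norm,
$$t_i\le C\lambda\int_{S_i}w. \tag{14}$$

Fix $\eta>0$. Choose $R$ with $\int_{\|y\|>R/2}w<\eta$, and choose $T$ with $g(t)\le\eta t$ for $t>T$. Cover $\{\|x\|\le R\}$ by finitely many non-overlapping closed grid cubes $Q$ with $\sum_Q|Q|\max_Qq\le1+\eta$.

By (14), the indices with $\|X_i\|>R$ or $t_i>T$ contribute at most $2C\eta\lambda$. All other indices have $\rho_i=O(\lambda^{-1/d})$. If such an index has $B(X_i,\rho_i)$ contained in no single cube, then $S_i$ lies within $O(\lambda^{-1/d})$ of the cube boundaries. By (14), these indices contribute $o(\lambda)$ in total.

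Suppose that $n\ge1$ of the remaining balls lie in $Q$. Rescaling (3) gives $\sum\log(n\nu\rho_i^d/|Q|)\le n\kappa$ for these balls. Their contribution is thus at most
$$n\Big(1+\log\frac{\lambda|Q|\max_Qq}n\Big)\le\lambda|Q|\max_Qq .$$
Summing over $Q$ proves (13), since $\eta$ is arbitrary.

For the last assertion, $-\int f\log q\ge H(f)$ by Gibbs' inequality. Take continuous compactly supported densities $q_j\to f$ almost everywhere. Then $(1-\eta)q_j+\eta w$ is a test density. Its negative logarithm is at most $-\log(\eta w)$, which is $f$-integrable by (A2). The reverse Fatou lemma gives
$$\limsup_j\Big(-\int f\log\big((1-\eta)q_j+\eta w\big)\Big)\le H(f)-\log(1-\eta).$$
Now let $\eta\to0$. ∎

### B. Proof for Section III-B

**Proof (Lemma 3).** We first fix $\eta>0$, then $\sigma\in(0,1/4)$, and then take $N$ large.

*The pattern.* Take an arrangement whose value in (3) exceeds $\kappa-\eta$. Replace each center by $k$ distinct nearby points and shrink the radii slightly. We obtain $n$ balls $B(y_a,s_a)\subset[0,1]^d$ with distinct centers, each containing at most $k$ centers, including its own. The numbers $c_a=\log(n\nu s_a^d)$ have average
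$$\bar c>\kappa+\log k-\eta .$$
Extend this pattern $\mathbb Z^d$-periodically. Each ball still contains at most $k$ centers, and no point lies in more than $n$ balls.

*The cubes.* Partition $\mathbb R^d$ into half-open grid cubes of side $\ell$ and diameter at most $\sigma$. Let $\mu(Q)=\int_Qf$, and let $\bar f=\mu(Q)/\ell^d$ on $Q$. For small $\ell$ we have $\int|f-\bar f|<\sigma^2$, and hence $\int_{\{f<(1-\sigma)\bar f\}}\bar f<\sigma$. Select finitely many cubes $Q$ with $\mu(Q)>0$, and strictly smaller concentric cubes $Q^\circ$, so that
$$G=\{f\ge(1-\sigma)\bar f\}\cap\bigcup Q^\circ\qquad\text{satisfies}\qquad\int_G\bar f>1-2\sigma .$$

For each selected $Q$, let $m_Q$ be the least positive integer with
$$n_Q:=nm_Q^d\ge(1+\sigma)N\mu(Q).$$
Scale the periodic pattern by $\ell/m_Q$. Modulo $\ell\mathbb Z^d$ it has $n_Q$ centers, which we label by the residues modulo $n_Q$. After any translation of the pattern, each label has exactly one representative in $Q$, called its *site*. Under a uniform translation in $[0,\ell)^d$, the site of each label is uniform on $Q$.

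*The process.* Declare each time a restart, independently, with probability $N^{-2}$. At each restart, draw an independent uniform translation and an independent uniform initial label for every selected cube. Until the next restart, successive times $i$ with $Z_i\in Q$ receive successive labels. Let $Y_i$ be the resulting site.

Call $i$ *regular* if both of the following hold.

1. $Z_i$ lies in a selected cube $Q$, at most $n_Q$ of $Z_{i-N},\dots,Z_i$ lie in $Q$, and no restart occurs in $(i-N,i]$.
2. $Y_i\in G$, and an independent coin with success probability $1-\sigma$ succeeds.

At regular times put $X_i=Y_i$.

Given $Z$ and the restart times, the label and the site at time $i$ are independent and uniform. Thus on the event that $i$ is regular, $X_i$ has the sub-probability density
$$h=(1-\sigma)\,\mathbf 1_G\,\pi_Q/\ell^d\quad\text{on each selected }Q,$$
and $h=0$ elsewhere. Here $\pi_Q$ is the probability that $Z_0\in Q$ and condition 1 holds. We have $\pi_Q\le\mu(Q)$, and $\pi_Q\to\mu(Q)$ by the ergodic theorem. Hence $h\le f$, and $p:=1-\int h$ lies in $[\sigma,4\sigma]$ for large $N$.

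At irregular times draw $X_i$ independently from the density $(f-h)/p$. Then $X$ is a coding of $Z$ with marginal density $f$, and $P(\|X_0-Z_0\|>\sigma)\le4\sigma$.

From now on, indices lie in $\{0,\dots,N\}$. By condition 1, regular indices in the same cube share a translation and have different labels. So the sample points are almost surely distinct.

For regular $i$, let $B_i$ be the pattern ball centered at $X_i$, and let $a(i)\in\{1,\dots,n\}$ be its type. Given that $i$ is regular, $a(i)$ is uniform. For large $N$, the ball $B_i$ lies in its cube $Q$, since $X_i\in Q^\circ$. It therefore contains at most $k$ regular sample points, and no point lies in more than $n$ of the balls $B_i$.

*The estimate.* Put $V_i=\log\big(N\nu\rho_i^df(X_i)\big)$, so that
$$E[\hat H_{N+1}]-H(f)=\frac1{N+1}\sum_iE[V_i]-\Psi(k).$$
Call $i$ *good* if it is regular and $B_i$ contains no irregular sample point. Call it *bad* otherwise. For good $i$ we have $\rho_i\ge s_{a(i)}\ell/m_Q$, so for large $N$,
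$$V_i\ge c_{a(i)}+\log\frac{(1-\sigma)N\mu(Q)}{n_Q}\ge c_{a(i)}-3\sigma. \tag{15}$$

Let $D_j$ be the distance from $X_j$ to the nearest other sample point, and let $\zeta_j=\big(-\log(N\nu D_j^d)\big)_+$. Assign to each bad $i$ an irregular index $j$ as follows. If $i$ is irregular, take $j=i$. Otherwise take the irregular sample point nearest to $X_i$. It lies in $B_i$, and $\rho_i\ge\|X_i-X_j\|$. In both cases $\rho_i\ge D_j$, so
$$V_i\ge-\zeta_j-|\log f(X_i)|. \tag{16}$$
Each $j$ is assigned at most $n+1$ times. Hence the expected proportion of bad indices is at most $4(n+1)\sigma$.

It remains to bound $\zeta_j$. Suppose $j$ is irregular, and condition on everything except its independent draw. Then $\zeta_j=\zeta(X_j)$ for a function $\zeta$ with $|\{\zeta>t\}|\le e^{-t}$ for all $t\ge0$. Indeed, this set is a union of $N$ balls of volume $e^{-t}/N$.

Considering the cases $f\ge e^{\zeta/2}$ and $f<e^{\zeta/2}$ shows that $f\zeta\le2f|\log f|+\zeta e^{\zeta/2}$. Splitting $\int(f-h)\zeta$ at the level $\zeta=T$ therefore gives
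$$E[\zeta_j;\ j\text{ irregular}]\le Tp+2\sup_{|A|\le e^{-T}}\int_Af|\log f|+\int_T^\infty te^{-t/2}\,dt. \tag{17}$$
With $T=\sigma^{-1/2}$, the right side tends to zero with $\sigma$, by (A1).

Now average (15) and (16) over $i$. The terms $c_{a(i)}$ contribute at least $(1-p)\bar c-4(n+1)\sigma\max_a|c_a|$. The variables $|\log f(X_i)|$ have a fixed integrable law, so their contribution from bad indices tends to zero with $\sigma$. The same holds for the $\zeta_j$, by (17). For fixed $\eta$ and all sufficiently small $\sigma$, we conclude that
$$\liminf_{N\to\infty}E[\hat H_{N+1}]\ge H(f)+b_k-2\eta .$$
A diagonal choice of $\eta,\sigma\to0$ as $N\to\infty$ completes the proof. ∎

### C. Proofs for Section III-C

**Proof (Lemma 4).** The unit balls about the $M(R)$ points in (2) form a Minkowski arrangement in a cube of side $R+O(1)$. Rescaling gives $\kappa\ge L$.

In any Minkowski arrangement in $[0,1]^d$, the balls $B(x_i,r_i/2)$ are disjoint, as noted in [8], [10]. So $\nu\sum_ir_i^d\le2^d$, and Jensen's inequality gives $\kappa\le d\log2$.

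For $s>0$, the balls $B(x_i,s/2)$ with $r_i\ge s$ extend periodically to a packing. Their number is therefore at most $e^L/(\nu s^d)$. Thus the proportion of indices with $\log(n\nu r_i^d)\ge L+t$ is at most $e^{-t}$. Integrating over $t\ge0$ gives $\kappa\le L+1$. ∎

**Proof (Lemma 5).** Number the balls so that $s_1\ge\dots\ge s_n$. Let $D_j$ be the closed ball of radius $s_j$ about $x_j$, and let $\mathbb D$ be the closed Euclidean unit disc. For $i<j$ we have $\|x_i-x_j\|>2s_i$. We can therefore fix $\epsilon>0$ such that
$$\|y-x_i\|>2s_i-s_j\qquad\text{whenever }i<j\text{ and }y\in D_j+\epsilon\mathbb D. \tag{18}$$

We maintain compact convex sets $K_j\supset D_j$ whose mutual Euclidean distances are at least $\epsilon$. By (18), we may start with $K_j=D_j$. For $i=1,\dots,n$ in turn, we replace $K_i=D_i$ by a polygon $P_i$. We do this by cutting off the nearest obstacle first, a device also used in motion planning [24].

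Let $O_j=K_j+\epsilon\mathbb D$ for $j\ne i$. Start with a closed convex polygon $\Pi$ satisfying $B(x_i,2s_i)\subset\Pi\subset B(x_i,r_i)$. Call $j$ *active* if $\Pi$ meets the interior of $O_j$.

While some index is active, choose an active $j$ and a point $z\in\Pi\cap O_j$ so that $t=\|z-x_i\|$ is least. No $O_j$ meets the interior of $D_i$, so $t\ge s_i$. If $j>i$, then $t\ge2s_i-s_j$ by (18). In either case $t\ge2s_i-\min\{s_i,s_j\}$.

The convex set $\Pi\cap O_j$ is disjoint from $B(x_i,t)$. Hence there is a functional $\varphi$ of dual norm $1$ with $\varphi(y-x_i)\ge t$ on $\Pi\cap O_j$. Intersect $\Pi$ with the half-plane $\{y:\varphi(y-x_i)\le t\}$.

After this cut, $j$ is no longer active. Otherwise, take a point of the new polygon interior to $O_j$ and move it slightly toward $x_i$. This gives a point $y$ of the old set $\Pi\cap O_j$ with $\varphi(y-x_i)<t$, which is impossible. So each $j$ is used at most once, and the procedure stops. The resulting polygon $P_i$ contains $D_i$ and is at Euclidean distance at least $\epsilon$ from every other $K_j$.

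Both $\Pi$ and the set of active indices shrink, so the successive values of $t$ do not decrease. Each chosen point $z$ therefore survives all later cuts. If $j$ was used, then $P_i$ meets $O_j$ and is at Euclidean distance exactly $\epsilon$ from $K_j$. This remains true when $K_j$ is later enlarged.

Join $i$ and $j$ when the final polygons $P_i$ and $P_j$ are at Euclidean distance $\epsilon$. It remains to show that this graph is planar. The convex sets $P_i+\frac\epsilon2\mathbb D$ have disjoint interiors, and two of them touch exactly when their indices are joined. Each is a union of Euclidean discs, and three discs with disjoint interiors have no common point. So no three of these sets share a point. Choose one contact point for each edge $ij$ and connect it to $x_i$ and $x_j$ by segments. This draws the graph without crossings. ∎

**Proof (Lemma 6).** Lowering any height above $2$ to $2$ does not increase the left side of (8). We show that each half-plane $\{\varphi\le h\}$ with $1<h\le2$ can be either lowered to height $1$ or deleted, without increasing the left side and while keeping the polygon bounded.

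Let $\Pi$ be the intersection of the other half-planes. Let $J$ be the interval of $t\in[0,2]$ for which $\Pi$ meets the line $\{\varphi=t\}$. Let $\ell(t)$ be the length of that section, normalized so that $\int\ell(t)\,dt$ measures area, with $\ell=0$ off $J$. The section at $t=0$ lies in $P$, so all sections are bounded. By convexity, $\ell$ is concave on $J$.

Consider the chord of the closed unit ball on $\{\varphi=0\}$. Take a symmetric pair of supporting lines at its endpoints. Together with the lines $\{\varphi=\pm1\}$, they bound a parallelogram that contains the unit ball and has area at most $2\ell(0)$. By (7),
$$\ell(0)\ge a(4)/2\ge4c .$$

The function
$$F(t)=|\Pi\cap\{\varphi\le t\}|+c(2-t)^2$$
is absolutely continuous on $[0,2]$, with derivative $G(t)=\ell(t)-2c(2-t)$. The function $G$ is concave on $J$, and $G(0)\ge0$. There are two cases.

If $h\in J$ and $G(h)\ge0$, then $G\ge0$ on $[0,h]$. Thus $F(1)\le F(h)$, and we lower the half-plane to height $1$.

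Otherwise, we claim that $2\notin J$ and that $G\le0$ on $[h,2]$. This is clear if $h\notin J$. If $h\in J$ and $G(h)<0$, concavity gives $G<0$ on $J\cap[h,2]$, whereas $2\in J$ would give $G(2)=\ell(2)\ge0$. The claim follows, since $G\le0$ off $J$. Hence $\Pi\subset\{\varphi<2\}$ and $|\Pi|=F(2)\le F(h)$. A convex set with interior points and finite area is bounded, so we may delete the half-plane.

After treating every half-plane in turn, we are left with a bounded polygon defined by some number $n\ge3$ of half-planes of height $1$. For this polygon the left side of (8) is at least $a(n)+cn$, which is at least $a(6)+6c$ by (7). ∎
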